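\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Fup}{\overline{\mc F}}
\newcommand{\Flo}{\underline{\mc F}}

\title{Exact Bounds for Almost Every Non-stationary\\ Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the parameters of a discounted Markov decision process (MDP) switch
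arbitrarily within a set, value iteration approaches a compact fixed point
set. Dynamic programming gives the exact bounds of this set under
rectangularity or a containment condition. In general, comparing these bounds
with a threshold is undecidable. We prove that almost every MDP with finitely
many parameter values can be solved exactly without either condition. Its
fixed point set has only finitely many maximal and minimal elements, and each
is generated by an eventually periodic parameter sequence. The result covers
the Bellman operator, policy evaluation, and all other order-preserving
discounted operators with an ergodicity property. It suffices to perturb the
discount factor and one additive cost per parameter value. The memory needed
to generate the extremal sequences then has an exponential tail that does not
depend on the numbers of states and actions. We derive a set-based value
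iteration that stops after finitely many steps with the exact bounds. It has
polynomial smoothed complexity when the number of parameter values, the
discount range, the cost bound and the ergodicity constants are fixed.
Finally, we show that discounted optimal switching among contractions of any
bounded metric space is almost always eventually periodic.
\end{abstract}

\section{Introduction}
The costs and transition probabilities of a Markov decision process (MDP)
often depend on an environment that changes over time. Value iteration then
applies a different operator at each step and need not converge. Li, Adj\'e,
Garoche and A\c{c}\i kme\c{s}e~\cite{li} showed that it still approaches a
compact set $\mc V^\star$, the fixed point of a \emph{set-based value
operator}. The top and bottom of $\mc V^\star$ describe the worst and best
performance that the changing environment can produce.

Those authors bound $\mc V^\star$ between the fixed points of two auxiliary
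operators, which choose the parameter separately at each state. The bounds are
exact under their \emph{containment condition}, which generalizes the
rectangularity assumption of robust MDPs~\cite{iyengar,nilim,wiesemann}. In
that case $\mc V^\star$ has a greatest and a least element. When one
environment acts on all states at once, the condition can fail and the bounds
can be far from exact.

\begin{exmp}[One wind, two regions]\label{ex:wind}
A vehicle drifts between two regions. It stays in its current region with
probability $(1+\lambda)/2$, where $0<\lambda<1$. At each step one of two wind
patterns covers both regions. Their cost vectors are $(\theta_1+1,\theta_1-1)$
and $(\theta_2-1,\theta_2+1)$, so a headwind in one region is a tailwind in
the other. Let $\theta_1=\theta_2=0$ and let $\gamma$ be the discount factor.
The state-wise bound assumes a permanent headwind and equals $1/(1-\gamma)$.
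The largest cost of any wind sequence is $1/(1-\lambda\gamma)$, which stays
bounded as $\gamma\to1$.
\end{exmp}

Can the exact bounds be computed without rectangularity or containment? Known
results are discouraging. The uncertainty sets that admit a single-vector
dynamic programming equation for all costs are essentially the rectangular
ones~\cite{gsw}. Moreover, maximizing over parameter sequences includes the
optimal control of an unobservable MDP, whose threshold problem is
undecidable~\cite{madani}. This paper shows that, for finitely many parameter
values, the answer is nevertheless yes outside a set of instances of measure
zero.

\medskip\noindent\textbf{Contributions}.
We consider $N$ parameter values with no product structure, and call the
undominated elements of $\mc V^\star$ its upper and lower \emph{frontiers}.
We fix any ergodic discounted value operator and vary only $N+1$ numbers: the
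discount factor and a state-independent cost offset for each parameter value.
For almost every choice, both frontiers are finite and are generated by
eventually periodic sequences. More precisely, outside a set of choices of
volume $O(e^{-cd})$, each letter of an extremal sequence is determined by the
preceding $d$ letters (Theorem~\ref{thm:main}). The constants do not depend on
the numbers of states and actions. It follows that the frontiers are finite on
an open set of full measure in the space of all MDPs with $N$ parameter values
(Corollary~\ref{cor:generic}). We then give an algorithm that certifies
finiteness and returns the exact frontiers, and we prove that it has
polynomial smoothed complexity (Theorem~\ref{thm:smoothed}). Examples show
that the exponential tail has the right form, and that neither ergodicity nor
the variation of the discount factor can be removed from
Theorem~\ref{thm:main}. Since the proof does not use the dimension, it also
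applies to switched systems on continuous state spaces
(Corollary~\ref{cor:switched}).

\medskip\noindent\textbf{Related research}.
The fixed point set is the attractor of an iterated function
system~\cite{hutchinson}. For policy evaluation, its support function on the
simplex is the value function of an unobservable MDP. Sondik~\cite{sondik}
showed that a partially observable MDP has a piecewise linear value function
if it has a \emph{finitely transient} optimal policy. Our certificate plays a
similar role. We know of no earlier theorem that such a property holds for
almost every unobservable MDP in arbitrary dimension. Recent work on ergodic
hidden models concerns the approximation of long-run values~\cite{clsz}.

For undiscounted averages, Hunt and Ott~\cite{huntott} conjectured that
optimal orbits are typically periodic. Contreras~\cite{contreras} proved this
for generic Lipschitz costs over expanding maps, and Gao, Shen and
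Zhang~\cite{gao} treated smooth and analytic costs over expanding circle maps.
Here the problem is discounted, and the perturbation is confined to $N+1$
prescribed numbers. Typical periodicity is also known for families of
piecewise contractions~\cite{bruin,npr}. There the partition is part of the
data, whereas here it results from an infinite-horizon optimization.

Smoothed analysis~\cite{spielman} gives polynomial bounds on Pareto sets when
the number of objectives is fixed and each decision variable has its own
random coefficients~\cite{beier,roglin}. It has also been applied to games on
graphs with random edge weights~\cite{loff}. In our problem every state is an
objective, and infinitely many decisions share the same $N+1$ random numbers.
Our proof borrows two ideas. One is the control of small values of power
series with bounded coefficients, as used for Bernoulli
convolutions~\cite{solomyak,hochman}. The other is the choice of a scale at
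which entropy barely decreases, as in Tao's entropy decrement
argument~\cite{tao}.

\medskip\noindent\textbf{Notation}:
We write $[N]=\{1,\dots,N\}$, $\ones$ for the vector of ones, $\Delta_S$ for
the probability simplex in $\reals^S$, $\norm{\cdot}$ for the infinity norm,
and $\vol$ for Lebesgue measure. The span of $V$ is
$\spn(V)=\sup_sV_s-\inf_sV_s$. The order $\le$ is coordinate-wise, and
$V\prec W$ means $\inf_s(W_s-V_s)>0$. A \emph{word} $w=w_0w_1\cdots$ is a
finite or infinite sequence in $[N]$. Its length is $|w|$, and a
\emph{factor} is a finite block of consecutive letters. The length of the
longest common prefix of $x$ and $x'$ is $x\wedge x'$. An infinite word is
\emph{eventually periodic} if it has the form $uv^\infty=uvvv\cdots$.
Logarithms are natural.

\section{Discounted MDPs with switching parameters}\label{sec:setup}
Consider states $[S]$, actions $[A]$, and $N\ge2$ parameter values. Under
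parameter $m\in[N]$, action $a$ in state $s$ has cost $C^m_{sa}$ and
transition distribution $p^m_{sa}\in\Delta_S$. At each time step one parameter
applies to all states.

\subsection{Value operators}
We work with the value operators of~\cite{li} that discount constants exactly,
and we make the discount factor and the cost offsets explicit.

\begin{defn}[Discounted value operator]\label{def:operator}
For $m\in[N]$, let $T_m:\reals^S\to\reals^S$ be order preserving, with
$T_m(V+t\ones)=T_m(V)+t\ones$ for all $t\in\reals$. Given $\gamma\in(0,1)$ and
$\theta\in\reals^N$, the associated \emph{discounted value operator} is
\begin{equation}\label{eqn:operator}
  h(V,m)=\theta_m\ones+T_m(\gamma V).
\end{equation}
\end{defn}

The Bellman operator and the evaluation operator of a policy $\pi$, both with
costs $C^m_{sa}+\theta_m$, correspond to
\begin{equation}\label{eqn:mdp}
  T_m(V)_s=\min_{a\in[A]}\big\{C^m_{sa}+(p^m_{sa})^\top V\big\}
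  \quad\text{and}\quad
  T_m(V)_s=\sum_{a\in[A]}\pi_{sa}\big(C^m_{sa}+(p^m_{sa})^\top V\big).
\end{equation}
Definition~\ref{def:operator} requires neither convexity nor smoothness. It
also includes, for instance, the Shapley operators of zero-sum stochastic
games.

We fix the maps $T_m$, a bound $B\ge\max_m\norm{T_m(0)}$, and numbers
$0<\gamma_0<\gamma_1<1$. The pair $\omega=(\gamma,\theta)$ ranges over
\begin{equation}\label{eqn:omega}
  \Omega=[\gamma_0,\gamma_1]\times[0,1]^N,
  \qquad\text{and we set}\qquad
  R=\frac{B+1}{1-\gamma_1},\quad \Lambda=\frac{R+1}{1-\gamma_1}.
\end{equation}
For a word $w$ of length $k$, let
$h_w=h(\cdot,w_0)\circ\dots\circ h(\cdot,w_{k-1})$ and $V^w=h_w(0)$. This is
the cost-to-go when parameter $w_t$ applies at time $t$. We write
$V^w(\omega)$ when the dependence on $\omega$ matters.

The set-based value operator is
$H(\mc V)=\{h(V,m)\mid V\in\mc V,\ m\in[N]\}$. It has a unique nonempty
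compact fixed point $\mc V^\star$~\cite{hutchinson,li}.

\begin{lem}[Values of words]\label{lem:basic}
For every infinite word $w$, the values of its prefixes converge to a vector
$V^w$, and $\mc V^\star=\{V^w\mid w\text{ infinite}\}$. For every finite word
$u$, every word $w$, and all $\omega,\omega'\in\Omega$,
\begin{enumerate}
\item $\norm{V^w}\le R$ and $\norm{V^{uw}-V^u}\le R\gamma^{|u|}$;
\item $V^u(\gamma,\theta)=V^u(\gamma,0)+\big(\sum_{t<|u|}\gamma^t\theta_{u_t}\big)\ones$;
\item $\norm{V^u(\omega)-V^u(\omega')}\le\Lambda\norm{\omega-\omega'}$.
\end{enumerate}
\end{lem}
The proof is in App.~\ref{app:basic}.

\subsection{Ergodicity}
We assume that a change in the distant future affects all initial states
almost equally.

\begin{assum}[Ergodicity]\label{assum:ergodic}
There are $K>0$ and $\lambda\in(0,1)$ such that, for all $\omega\in\Omega$ and
all finite words $u,v,v'$,
\begin{equation}\label{eqn:ergodic}
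  \spn\big(V^{uv}-V^{uv'}\big)\le K(\lambda\gamma)^{|u|}.
\end{equation}
\end{assum}

For MDPs this follows from a unichain condition. For the Bellman operator, let
$\mc P$ be the set of state transition matrices obtained from a parameter $m$
and a deterministic policy. For policy evaluation, let $\mc P$ consist of the
$N$ matrices obtained from $\pi$. The Dobrushin coefficient $\tau(P)$ of a
stochastic matrix is half the largest $\ell_1$ distance between two of its
rows.

\begin{prop}\label{prop:ergodic}
Consider either operator in~\eqref{eqn:mdp}.
\begin{enumerate}
\item If every product of $k$ matrices from $\mc P$ has Dobrushin coefficient
at most $\tau_0\in(0,1)$, then Assumption~\ref{assum:ergodic} holds with
$\lambda=\tau_0^{1/k}$ and $K=4R/\tau_0$.
\item Such $k$ and $\tau_0$ exist if every nonempty product of matrices from
$\mc P$ has a single recurrent class. In particular, they exist if all
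transition probabilities are positive.
\end{enumerate}
\end{prop}
The proof is in App.~\ref{app:ergodic}.

\section{Frontiers of the fixed point set}\label{sec:frontier}
\subsection{Extremal words}
Without the containment condition, $\mc V^\star$ may have no greatest element.
Its undominated elements take over that role.

\begin{defn}[Frontier]
An infinite word $w$ is \emph{extremal} if no infinite word $w'$ satisfies
$V^w\prec V^{w'}$. The \emph{upper frontier} is
$\Fup=\{V^w\mid w\text{ extremal}\}$. The \emph{lower frontier} $\Flo$ is
defined by reversing the order.
\end{defn}

Every maximal element of $(\mc V^\star,\le)$ lies in $\Fup$. The frontiers
determine all bounds on $\mc V^\star$ that the order can express.

\begin{lem}[Exact bounds]\label{lem:bounds}
The following statements hold.
\begin{enumerate}
\item Every $V\in\mc V^\star$ satisfies $U\le V\le W$ for some $U\in\Flo$ and
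$W\in\Fup$.
\item For every $\mu\in\Delta_S$, all maximizers of $\mu^\top V$ over
$\mc V^\star$ lie in $\Fup$, and all minimizers lie in $\Flo$. In particular,
the frontiers attain the coordinate-wise bounds of $\mc V^\star$.
\item The union $\mc B$ of the boxes $\{V\mid U\le V\le W\}$, with $U\in\Flo$
and $W\in\Fup$, contains $\mc V^\star$ and satisfies
$H(\mc B)\subseteq\mc B$.
\end{enumerate}
\end{lem}
\begin{proof}
A maximizer of $\ones^\top W$ over the compact set
$\{W\in\mc V^\star\mid W\ge V\}$ lies in $\Fup$. The vector $U$ is found
symmetrically, which proves 1). Statement 2) holds because $V\prec W$ implies
$\mu^\top V<\mu^\top W$. For 3), $U\le V\le W$ implies
$h(U,m)\le h(V,m)\le h(W,m)$. The outer two vectors lie in $\mc V^\star$, so
1) applies to them.
\end{proof}

From now on we treat $\Fup$. All definitions and proofs apply to $\Flo$ after
reversing the inequalities between value vectors.

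\subsection{A finite certificate}
Finitely many steps of value iteration can prove that a word never occurs in
an extremal word.

\begin{defn}[Surviving words and forks]\label{def:fork}
A word $x$ of length $k$ is \emph{dominated} if some word $y$ of length $k$
satisfies
\begin{equation}\label{eqn:dominated}
  V^x+2R\gamma^k\ones\prec V^y.
\end{equation}
Let $\mc L_k(\omega)$ be the set of words of length $k$ with no dominated
factor. A \emph{fork of order $d\ge1$} is a pair
$x,x'\in\mc L_{2d}(\omega)$ with $x\wedge x'=d$. The \emph{depth} $D(\omega)$
is the least $d\ge1$ for which there is no fork of order $d$, or $\infty$ if
there is no such $d$.
\end{defn}

Factors of surviving words survive. Deleting the first and last letters of a
fork of order $d+1$ therefore gives a fork of order $d$. Hence a fork of order
$d$ exists if and only if $D(\omega)>d$.

\begin{lem}[Certificate]\label{lem:certificate}
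Every factor of length $k$ of an extremal word lies in $\mc L_k(\omega)$. In
particular, $\mc L_k(\omega)\neq\emptyset$. If $D(\omega)\le d$, then there
are at most $N^d$ extremal words, and each has the form $uv^\infty$ with
$|u|+|v|\le N^d$.
\end{lem}
\begin{proof}
Let $w=uxz$, where $x$ is dominated by $y$ and $|x|=k$. By
Lemma~\ref{lem:basic},
\[
  V^{xz}\le V^x+R\gamma^k\ones\prec V^y-R\gamma^k\ones\le V^{yz}.
\]
Thus $V^{xz}+t\ones\le V^{yz}$ for some $t>0$. Applying $h_u$ gives
$V^{w}+\gamma^{|u|}t\ones\le V^{uyz}$, so $w$ is not extremal. Extremal words
exist, because $V^w_1$ attains its maximum on the compact space of infinite
words.

Now let $D(\omega)\le d$. All words in $\mc L_{2d}(\omega)$ with a given prefix
$x$ of length $d$ have the same letter at position $d$. Call this letter
$\operatorname{next}(x)$. An extremal word satisfies
\begin{equation}\label{eqn:next}
  w_{t+d}=\operatorname{next}(w_t\cdots w_{t+d-1}),\qquad t\ge0.
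\end{equation}
It is therefore determined by its first $d$ letters. Among its first $N^d+1$
windows of length $d$, two are equal, and the word is periodic from the
earlier of them.
\end{proof}

\section{Almost every frontier is finite}\label{sec:main}
Assumption~\ref{assum:ergodic} is in force throughout this section. We show
that deep forks are rare.

Two surviving words with a long common prefix must have almost equal values.
For a given pair of words, this confines $\omega$ to a set of exponentially
small volume. A union bound over all pairs is useless, since there are far too
many of them. Instead we count how many pairs are tied at the same $\omega$.
At a suitable scale, a single fork forces so many ties that they account for
nearly the full exponential growth rate of the pairs available near $\omega$.
The number of pairs then cancels from the estimate.

\subsection{Ties}
Fix the least integer $\ell\ge1$ with $2^{-\ell}\le\gamma_0$. Divide each of
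the $N+1$ edges of $\Omega$ into $2^{\ell k}$ equal intervals, all half-open
except the last. This partitions $\Omega$ into $2^{\ell k(N+1)}$ \emph{cells of
level $k$}, each of diameter at most $\gamma_0^k$. Higher levels refine lower
ones. Let $Q_k(\omega)$ be the cell of level $k$ that contains $\omega$, and
define
\begin{equation}\label{eqn:entropy}
  \widehat{\mc L}_k(\omega)=\bigcup_{\omega'\in Q_k(\omega)}\mc L_k(\omega'),
  \qquad
  b_k(\omega)=\frac1k\log\big|\widehat{\mc L}_k(\omega)\big|\in[0,\log N].
\end{equation}
Both are constant on each cell of level $k$.

\begin{defn}[Split and tie set]
An \emph{$n$-split} is an ordered pair $(x,x')$ of words of length $3n$ with
$n\le x\wedge x'<2n$. With $\kappa=\max\{\gamma_1,\lambda\}$ and
$M=6\Lambda+K$, its \emph{tie set} is
\begin{equation}\label{eqn:tie}
  \mc Z(x,x')=\Big\{\omega\in\Omega\ \Big|\
  \big|V^x_1(\omega)-V^{x'}_1(\omega)\big|\le M\kappa^n\gamma^{x\wedge x'}\Big\}.
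\end{equation}
\end{defn}

\begin{lem}[Surviving splits are tied]\label{lem:tie}
If $(x,x')$ is an $n$-split and $x,x'\in\widehat{\mc L}_{3n}(\omega)$, then
$\omega\in\mc Z(x,x')$.
\end{lem}
\begin{proof}
Put $k=3n$, $j=x\wedge x'$ and $E=V^{x'}(\omega)-V^x(\omega)$. There is
$\omega'=(\gamma',\theta')$ with $\norm{\omega-\omega'}\le\gamma_0^k\le\gamma^k$
at which $x$ is not dominated. Hence
\[
  \inf_s\big(V^{x'}_s(\omega')-V^x_s(\omega')\big)\le2R(\gamma')^k.
\]
Since $k\gamma_1^{k-1}\le\sum_{i<k}\gamma_1^i\le1/(1-\gamma_1)$, the mean value
theorem gives $(\gamma')^k\le2\gamma^k/(1-\gamma_1)$. The right-hand side is
thus at most $4\Lambda\gamma^k$. By Lemma~\ref{lem:basic}, replacing $\omega'$
by $\omega$ changes each of the two vectors by at most $\Lambda\gamma^k$.
Therefore $\inf_sE_s\le6\Lambda\gamma^k$. Exchanging $x$ and $x'$ gives
$\sup_sE_s\ge-6\Lambda\gamma^k$.

Assumption~\ref{assum:ergodic} gives $\spn(E)\le K(\lambda\gamma)^j$. As
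$k-j\ge n$ and $j\ge n$,
\[
  |E_1|\le6\Lambda\gamma^k+K(\lambda\gamma)^j
  \le\big(6\Lambda\gamma_1^n+K\lambda^n\big)\gamma^j\le M\kappa^n\gamma^j.
  \qedhere
\]
\end{proof}

To measure a tie set we use a standard estimate, proved in
App.~\ref{app:series}.

\begin{lem}[Small values]\label{lem:series}
There are $K_0>0$ and an integer $\nu\ge1$, depending only on $\gamma_1$, such
that every polynomial $q$ with $q(0)=1$ and coefficients in $[-1,1]$ satisfies
\[
  \vol\{\gamma\in[0,\gamma_1]\mid|q(\gamma)|\le t\}\le K_0t^{1/\nu},
  \qquad\forall\ t>0.
\]
\end{lem}

\begin{lem}[Ties are rare]\label{lem:volume}
Let $K_1=2M+K_0$ and $\beta=\log(1/\kappa)/(2\nu)$. Every $n$-split satisfies
$\vol\mc Z(x,x')\le K_1e^{-\beta n}$.
\end{lem}
\begin{proof}
Let $j=x\wedge x'$ and $m=x_j$, so that $x'_j\neq m$. Fix $\gamma$ and all
offsets except $\theta_m$. By Lemma~\ref{lem:basic}, the quantity
$\gamma^{-j}(V^x_1-V^{x'}_1)$ is affine in $\theta_m$, with slope
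\[
  q(\gamma)=\sum_{t\ge0:\ x_{j+t}=m}\gamma^t-\sum_{t\ge0:\ x'_{j+t}=m}\gamma^t.
\]
The polynomial $q$ has $q(0)=1$ and coefficients in $\{-1,0,1\}$. By
Lemma~\ref{lem:series}, the points of $\Omega$ with
$|q(\gamma)|\le\kappa^{n/2}$ have volume at most $K_0\kappa^{n/(2\nu)}$. For
all other $\gamma$, the inequality in~\eqref{eqn:tie} confines $\theta_m$ to an
interval of length at most $2M\kappa^{n/2}$. The tie set is closed, and
Fubini's theorem gives the claim.
\end{proof}

\subsection{Counting simultaneous ties}
Define the constants
\begin{equation}\label{eqn:constants}
  \varepsilon=\frac{\beta}{37},\qquad
  L=\Big\lceil\frac{\ell(N+1)\log2}{\varepsilon}\Big\rceil,\qquad
  J=\Big\lceil\frac{\log N}{\varepsilon}\Big\rceil.
\end{equation}

\begin{lem}[One scale]\label{lem:scale}
Let $k\ge1$ and $n=Lk$. Let $\mc E_k$ be the set of $\omega\in\Omega$ such that
\begin{enumerate}
\item $b_{3n}(\omega)\ge b_k(\omega)-\varepsilon$, and
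\item some $n$-split has both of its words in $\widehat{\mc L}_{3n}(\omega)$.
\end{enumerate}
Then $\mc E_k$ is a union of cells of level $3n$, and
$\vol\mc E_k\le2K_1e^{-\varepsilon n}$.
\end{lem}
\begin{proof}
Both conditions depend only on $Q_{3n}(\omega)$, which proves the first claim.
By the choice of $L$, the number of cells of level $k$ is at most
$e^{\varepsilon n}$. In particular $e^{\varepsilon n}\ge2$.

Fix a cell $Q$ of level $k$. On $Q$, the set $\widehat{\mc L}_k(\omega)$ is a
fixed set $\mc D$ of $e^{bk}$ words, where $b$ is the value of $b_k$ on $Q$.
Call a word \emph{available} if it is a concatenation of words from $\mc D$.
Since $k$ divides $n$, there are exactly $e^{ibn}$ available words of length
$in$ for each integer $i\ge1$. Let $\mc S$ be the set of $n$-splits made of two
available words. Such a split is specified by one common prefix of length $n$
and two suffixes of length $2n$, so
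\begin{equation}\label{eqn:upper}
  |\mc S|\le e^{5bn}.
\end{equation}

Take $\omega\in\mc E_k\cap Q$ and put $\mc X=\widehat{\mc L}_{3n}(\omega)$.
Every word of $\mc X$ is available, because $Q_{3n}(\omega)\subseteq Q$ and
factors of surviving words survive. We claim that
\begin{equation}\label{eqn:lower}
  |\mc S\cap(\mc X\times\mc X)|\ge\tfrac12e^{(5b-35\varepsilon)n}.
\end{equation}
If $b\le7\varepsilon$, the right-hand side is less than $1$, and the claim
follows from condition 2).

Suppose $b>7\varepsilon$. By condition 1),
$|\mc X|\ge e^{3(b-\varepsilon)n}$. The words of $\mc X$ have at most $e^{bn}$
distinct prefixes of length $n$. By the Cauchy--Schwarz inequality, the number
of pairs $(x,x')\in\mc X\times\mc X$ with $x\wedge x'\ge n$, equal pairs
included, is at least
\[
  |\mc X|^2e^{-bn}\ge e^{(5b-6\varepsilon)n}.
\]
A pair with $x\wedge x'\ge2n$ is specified by one available word of length
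$2n$ and two of length $n$. The number of these pairs is at most
\[
  e^{4bn}\le e^{(5b-7\varepsilon)n}\le\tfrac12e^{(5b-6\varepsilon)n}.
\]
The remaining pairs are $n$-splits, which proves~\eqref{eqn:lower}.

By Lemma~\ref{lem:tie}, $\omega$ belongs to the tie set of every split counted
in~\eqref{eqn:lower}. Integrating over $\mc E_k\cap Q$, and then using
\eqref{eqn:upper} and Lemma~\ref{lem:volume}, we obtain
\[
  \tfrac12e^{(5b-35\varepsilon)n}\vol(\mc E_k\cap Q)
  \le\sum_{(x,x')\in\mc S}\vol\mc Z(x,x')
  \le K_1e^{(5b-37\varepsilon)n}.
\]
Thus $\vol(\mc E_k\cap Q)\le2K_1e^{-2\varepsilon n}$, whatever the value of
$b$. Summing over the at most $e^{\varepsilon n}$ cells $Q$ completes the
proof.
\end{proof}

\subsection{The finiteness theorem}
The entropy $b_k$ lies in $[0,\log N]$, so condition 1) of
Lemma~\ref{lem:scale} cannot fail at many successive scales. This yields the
main result.

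\begin{thm}[Finite frontiers]\label{thm:main}
Let $h$ be a discounted value operator that satisfies
Assumption~\ref{assum:ergodic}. There are $K_2\ge1$ and $c>0$, depending only
on $N,\gamma_0,\gamma_1,B,K,\lambda$, with the following property. For every
$d\ge1$, the set $\{\omega\in\Omega\mid D(\omega)>d\}$ is contained in a union
of cells of level $d$ whose total volume is at most
\begin{equation}\label{eqn:tail}
  K_2e^{-cd}.
\end{equation}
In particular, for almost every $\omega\in\Omega$ there are only finitely many
extremal words, all of them are eventually periodic, and $\Fup$ is finite. The
same holds for $\Flo$.
\end{thm}
\begin{proof}
Let $G=(3L)^J$, and suppose first that $d\ge G$. Put $k=\lfloor d/G\rfloor$ and
$k_i=(3L)^ik$ for $0\le i\le J$. Then $k\ge d/(2G)$ and $k_J\le d$.

Let $D(\omega)>d$. We have
\[
  \sum_{i=0}^{J-1}\big(b_{k_i}(\omega)-b_{k_{i+1}}(\omega)\big)
  =b_{k_0}(\omega)-b_{k_J}(\omega)\le\log N\le J\varepsilon.
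\]
Hence some $i<J$ satisfies
$b_{k_{i+1}}(\omega)\ge b_{k_i}(\omega)-\varepsilon$. Put $n=Lk_i$, so that
$3n=k_{i+1}\le k_J$.

Since $D(\omega)>k_J$, there are two words in $\mc L_{2k_J}(\omega)$ that first
differ at position $k_J$. Their factors at positions $k_J-n,\dots,k_J+2n-1$
form an $n$-split, and both lie in
$\mc L_{3n}(\omega)\subseteq\widehat{\mc L}_{3n}(\omega)$. Therefore
$\omega\in\mc E_{k_i}$.

We have shown that $\{D>d\}\subseteq\bigcup_{i<J}\mc E_{k_i}$. By
Lemma~\ref{lem:scale}, the latter set is a union of cells of level $d$, with
volume at most
\[
  2JK_1e^{-\varepsilon Lk}\le2JK_1e^{-cd},\qquad c=\frac{\varepsilon L}{2G}.
\]
Set $K_2=\max\{2JK_1,e^{cG}\}$. For $d<G$ we have
$K_2e^{-cd}\ge1\ge\vol\Omega$, so the union of all cells will do. Letting
$d\to\infty$ shows that $D<\infty$ almost everywhere, and
Lemma~\ref{lem:certificate} gives the remaining claims.
\end{proof}

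\begin{cor}[Size of the frontier]\label{cor:size}
Let $\omega$ be random with density at most $\phi$ on $\Omega$, and let
$\delta\in(0,1)$. With probability at least $1-\delta$, the number of extremal
words is at most
\begin{equation}\label{eqn:size}
  N\,(K_2\phi/\delta)^{(\log N)/c},
\end{equation}
and each has the form $uv^\infty$ with $|u|+|v|$ at most the same bound.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:certificate} with
$d=\lceil c^{-1}\log(K_2\phi/\delta)\rceil$.
\end{proof}

Theorem~\ref{thm:main} leaves the transition probabilities untouched, so it
applies to sparse and structured models. If they are allowed to vary too, no
assumption remains.

\begin{cor}[Almost every MDP]\label{cor:generic}
Fix $S,A,N$, and consider the Bellman operator or the evaluation operator of a
fixed policy. The space
$(0,1)\times(\reals^{S\times A}\times\Delta_S^{SA})^N$ of all instances
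$(\gamma,C,p)$ contains an open set of full measure on which both frontiers
are finite and are generated by eventually periodic words.
\end{cor}
\begin{proof}
Let $\mc G$ be the interior of the set of instances with the stated property.
Fix $[\gamma_0,\gamma_1]$, costs $C$, positive transition probabilities $p$,
and $B>\max|C^m_{sa}|$. Write $C+\theta$ for the costs $C^m_{sa}+\theta_m$. By
Proposition~\ref{prop:ergodic} and Theorem~\ref{thm:main}, almost every
$(\gamma,\theta)\in\Omega$ has $\gamma<\gamma_1$ and, for some $d$, depth at
most $d$ for both frontiers.

Near such an instance $(\gamma,C+\theta,p)$, costs remain below $B+1$ in
absolute value and the discount factor remains below $\gamma_1$. Thus
statement 1) of Lemma~\ref{lem:basic} remains valid with the same $R$, and so
does Lemma~\ref{lem:certificate}. Inequality~\eqref{eqn:dominated} is strict,
so the finitely many dominated words of length at most $2d$ remain dominated,
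and no fork of order $d$ appears. Hence $(\gamma,C+\theta,p)\in\mc G$.

Now integrate the indicator of $(\gamma,C+\theta,p)\notin\mc G$ over
$\gamma,\theta,C$ and $p$. The result is zero. By Fubini's theorem and
translation invariance in $C$, almost every instance with
$\gamma\in[\gamma_0,\gamma_1]$ lies in $\mc G$. Countably many such intervals
cover $(0,1)$.
\end{proof}

\begin{rem}[Comparison with containment]
Under the containment condition of~\cite{li}, the set $\mc B$ of
Lemma~\ref{lem:bounds} is a single box with both corners in $\mc V^\star$. By
Corollary~\ref{cor:generic}, for almost every MDP it is a finite union of such
boxes. Non-stationary value iteration started in this polyhedral set never
leaves it.
\end{rem}

\begin{rem}[Unobservable MDPs and polytopes]
For policy evaluation, $\max_w\mu^\top V^w$ is the value at belief $\mu$ of
the unobservable MDP whose actions are the parameters. Almost every discounted
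unobservable MDP therefore has a piecewise linear value function, and all its
optimal action sequences are eventually periodic. Also, over a finite horizon
$\mu^\top V^w$ is affine in the costs and transitions of each single time
step. The extreme values of $\mu^\top V$ are thus unchanged if the $N$
parameters are replaced by their convex hull.
\end{rem}

\section{Value iteration for frontier computation}\label{sec:algorithm}
The certificate of Lemma~\ref{lem:certificate} gives a stopping rule for
set-based value iteration. The rule uses only the bound $R$. It does not need
the constants of Assumption~\ref{assum:ergodic} or Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Algorithm sketch}.
We iterate $H$ from $\{0\}$, keep the word that produced each vector, and mark
the dominated words. Once no fork remains, the recursion~\eqref{eqn:next}
generates a finite list that contains every extremal word.

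\begin{algorithm}[ht]
\caption{Exact upper frontier of the fixed point set}\label{alg:frontier}
\begin{algorithmic}[1]
\Require $h$, $\gamma$, $R$
\Ensure $\Fup$
\State $d:=0$
\Repeat
  \State $d:=d+1$
  \State compute $V^x$ for all words $x$ with $|x|\le2d$, and from them $\mc L_{2d}$
\Until{$\mc L_{2d}$ contains no fork of order $d$}
\State $\mc C:=\emptyset$
\ForAll{$x\in[N]^d$}
  \State extend $x$ by~\eqref{eqn:next} until a window repeats or $\operatorname{next}$ is undefined
  \If{a window repeats, giving the word $uv^\infty$}
    \State solve $W=h_v(W)$ and add $h_u(W)$ to $\mc C$\label{line:solve}
  \EndIf
\EndFor
\State \Return $\{V\in\mc C\mid\text{no }W\in\mc C\text{ has }V\prec W\}$
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and running time}
\begin{prop}\label{prop:algorithm}
Algorithm~\ref{alg:frontier} stops if and only if $D(\omega)<\infty$, and it
then returns $\Fup$. For the operators in~\eqref{eqn:mdp} with rational data,
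it can be run in exact arithmetic, in time polynomial in $N^{D(\omega)}$ and
the input length.
\end{prop}
\begin{proof}
The first loop ends at $d=D(\omega)$. The fixed point of $h_v$ is
$V^{v^\infty}$, so line~\ref{line:solve} adds $V^{uv^\infty}$. Thus
$\mc C\subseteq\mc V^\star$, and $\Fup\subseteq\mc C$ by~\eqref{eqn:next}. If
$V\in\mc C\setminus\Fup$, then $V\prec W$ for some $W\in\mc V^\star$. By
Lemma~\ref{lem:bounds} we may take $W\in\Fup$. The last line therefore removes
exactly the vectors outside $\Fup$.

The first loop evaluates and compares $N^{O(d)}$ vectors of polynomial bit
length. In line~\ref{line:solve}, the equation $W=h_v(W)$ is solved by the
value vector of a discounted MDP or Markov chain on $S|v|\le SN^d$ states,
obtained by recording time modulo $|v|$. Linear programming computes this
vector exactly in polynomial time~\cite[Sec.~6.9]{puterman}.
\end{proof}

\begin{thm}[Smoothed polynomial time]\label{thm:smoothed}
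Fix $N$ and rational $\gamma_0,\gamma_1,B,K,\lambda$. Consider any Bellman or
policy evaluation operator with rational data that satisfies
$\max_m\norm{T_m(0)}\le B$ and Assumption~\ref{assum:ergodic}. Let
$\bar\omega\in\Omega$ and $\sigma,\delta\in(0,\frac12]$. Let $k$ be the least
integer with $2^{-\ell k}\le\sigma$, let $Q=Q_k(\bar\omega)$, and let $d\ge k$
be the least integer with $K_2e^{-cd}\le\delta\vol Q$. Draw $\omega$ uniformly
from the centers of the cells of level $d$ in $Q$.

Then $\norm{\omega-\bar\omega}\le\sigma$, and with probability at least
$1-\delta$, Algorithm~\ref{alg:frontier} returns the exact upper frontier at
$\omega$ in time polynomial in $1/\sigma$, $1/\delta$ and the length of the
MDP data.
\end{thm}
\begin{proof}
The cell $Q$ has diameter at most $\sigma$ and volume
$(\gamma_1-\gamma_0)2^{-\ell k(N+1)}$. Hence $d=O(\log(1/(\sigma\delta)))$, and
$\omega$ has $O(d)$ bits. All cells of level $d$ have the same volume. By
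Theorem~\ref{thm:main}, at most a fraction $\delta$ of those in $Q$ contain a
point of depth greater than $d$. Thus $D(\omega)\le d$ with probability at
least $1-\delta$, and Proposition~\ref{prop:algorithm} applies with
$N^d=(\sigma\delta)^{-O(1)}$.
\end{proof}

\begin{rem}
The degree of the polynomial does not depend on $S$ or $A$. However, the
constant $1/c$ supplied by the proof is at least exponential in
$1/(1-\gamma_1)$ and $1/(1-\lambda)$. Theorem~\ref{thm:smoothed} is a
complexity bound and should not be read as a practical estimate.
\end{rem}

\subsection{Worst-case instances}
No algorithm can compute the exact bounds for all rational instances, even
under Assumption~\ref{assum:ergodic}. We adapt the reduction of Madani, Hanks
and Condon~\cite{madani}. It starts from the following
result~\cite{blondel}: given a rational probabilistic automaton on two letters
and a rational threshold $\rho\in[0,1]$, it is undecidable whether some word
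$u$ has acceptance probability $\operatorname{acc}(u)>\rho$.

\begin{prop}\label{prop:undecidable}
Fix rational $\gamma,\lambda\in(0,1)$, $N=3$ and $\theta=0$. Consider rational
policy evaluation operators whose costs lie in $[-1,1]$ and whose transition
matrices have Dobrushin coefficient at most $\lambda$. Given such an operator
and a rational $\mu\in\Delta_S$, it is undecidable whether
$\max_{V\in\mc V^\star}\mu^\top V>0$.
\end{prop}
\begin{proof}
Add to the automaton an absorbing state of zero cost. Parameters $1$ and $2$
have zero cost. They apply the corresponding letter with probability
$\lambda$, and otherwise move to the absorbing state. Parameter $3$ moves to
the absorbing state, at cost $1-\rho$ from accepting states and $-\rho$ from
the other states of the automaton. Let $\mu$ be the initial distribution. If
the first $3$ in $w$ follows the prefix $u$, then
$\mu^\top V^w=(\lambda\gamma)^{|u|}(\operatorname{acc}(u)-\rho)$. If $w$
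contains no $3$, then $\mu^\top V^w=0$.
\end{proof}

\section{Wind fields and switched systems}\label{sec:examples}
\subsection{Sharpness in a two-region wind field}
We return to Example~\ref{ex:wind}. Put $\chi(1)=1$, $\chi(2)=-1$ and
$\zeta=\theta_1-\theta_2$. The vector $(1,-1)^\top$ is an eigenvector of the
transition matrix with eigenvalue $\lambda$, so
\begin{equation}\label{eqn:wind}
  V^w=\Big(\sum_{t\ge0}\gamma^t\theta_{w_t}\Big)\begin{pmatrix}1\\1\end{pmatrix}
  +\Big(\sum_{t\ge0}(\lambda\gamma)^t\chi(w_t)\Big)\begin{pmatrix}1\\-1\end{pmatrix}.
\end{equation}

\medskip\noindent\textbf{Exceptional instances exist}.
If $\zeta=0$, the first sum does not depend on $w$. Every word is then
extremal, and the frontier is uncountable.

\medskip\noindent\textbf{The bounds have the right form}.
Let $\lambda\le1/3$ and $|\zeta|<(1-\gamma_1)\lambda^d$. Take two words that
first differ at a position $t<d$. Their first sums differ by at most
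$|\zeta|\gamma^t/(1-\gamma)<(\lambda\gamma)^t$. Their second sums differ by at
least
\[
  2(\lambda\gamma)^t-2\sum_{i>t}(\lambda\gamma)^i\ge(\lambda\gamma)^t.
\]
Their value vectors are thus incomparable under $\le$. By statement 1) of
Lemma~\ref{lem:bounds}, every word of length $d$ is then a prefix of an
extremal word. Hence $|\Fup|\ge2^d$ and $D(\omega)\ge d$ on a set of volume at
least $(\gamma_1-\gamma_0)(1-\gamma_1)\lambda^d$. The tail~\eqref{eqn:tail}
therefore cannot be superexponential, and the bound~\eqref{eqn:size} cannot be
subpolynomial in $1/\delta$.

\medskip\noindent\textbf{Ergodicity is needed}.
Let $\lambda=1$, so that the vehicle never changes region. By~\eqref{eqn:wind},
all value vectors lie on a line with direction $(\zeta+2,\zeta-2)$. These
coordinates have opposite signs, so the frontier is uncountable for every
$\omega\in\Omega$.

\medskip\noindent\textbf{The discount factor must vary}.
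Let $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$, and use three wind
patterns. The state consists of the region and the last three patterns. The
region evolves as before, with $\lambda=1/3$. Pattern $1$ costs $1$ in the
first region and $-1$ in the second, and the other patterns cost $0$. A step
has the additional cost $-3$ if the three stored patterns, followed by the
current one, do not form a factor of a concatenation of the blocks $3122$ and
$3211$. Every product of three transition matrices has Dobrushin coefficient
$\lambda^3$, so Assumption~\ref{assum:ergodic} holds.

Let $\mu$ start from stored patterns $122$ and a uniformly random region. The
regional costs then have mean zero. The words that never incur the cost $-3$
are exactly the infinite concatenations of the two blocks. A word that first
incurs it at time $t$ loses $3\gamma^t$ and gains at most
$\gamma^t/(1-\gamma)<3\gamma^t$ in offsets, so it does not maximize
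$\mu^\top V^w$. Both blocks have the discounted offset
$\theta_3+\gamma(\theta_1+\theta_2)$. All their concatenations are therefore
maximizers, and hence extremal. Their value vectors are distinct because
$\lambda\gamma<1/2$. At this $\gamma$, the frontier is uncountable for every
$\theta\in[0,1]^3$.

\subsection{Optimal switching on continuous state spaces}
Let $\mc Y$ be a nonempty bounded metric space. For $m\in[N]$, let
$f_m:\mc Y\to\mc Y$ be $\lambda$-Lipschitz with $0<\lambda<1$, and let
$g_m:\mc Y\to\reals$ be Lipschitz. Given $y_0\in\mc Y$, consider the problem
\begin{equation}\label{eqn:switched}
  \min_w\ \sum_{t\ge0}\gamma^t\big(g_{w_t}(y_t)+\theta_{w_t}\big)
  \quad\text{subject to}\quad y_{t+1}=f_{w_t}(y_t).
\end{equation}
One instance is quadratic set-point tracking for a stable linear system with
finitely many input values, on an invariant ball of a contracting norm.

\begin{cor}[Periodic optimal switching]\label{cor:switched}
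For almost every $(\gamma,\theta)\in(0,1)\times\reals^N$, there is a finite
set of eventually periodic words that contains every optimal solution
of~\eqref{eqn:switched} for every initial state $y_0$.
\end{cor}
\begin{proof}
Define $T_m(V)=g_m+V\circ f_m$ on the bounded functions on $\mc Y$. The
objective in~\eqref{eqn:switched} is $V^w(y_0)$. Lemmas~\ref{lem:basic}
and~\ref{lem:certificate} and Section~\ref{sec:main} do not use finiteness of
the state space. They hold verbatim, with any fixed point of $\mc Y$ in the
role of state $1$.

If all $g_m$ are $\Gamma$-Lipschitz, then every $V^v$ is
$\Gamma/(1-\lambda)$-Lipschitz. Moreover,
\[
  V^{uv}-V^{uv'}=\gamma^{|u|}\,(V^v-V^{v'})\circ f_{u_{|u|-1}}\circ\dots\circ f_{u_0},
\]
and the composition of the maps $f_{u_t}$ has an image of diameter at most
$\lambda^{|u|}\operatorname{diam}\mc Y$. Hence Assumption~\ref{assum:ergodic}
holds for any $K>2\Gamma\operatorname{diam}\mc Y/(1-\lambda)$. A word that is
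optimal from some $y_0$ is extremal for the reversed order, so
Theorem~\ref{thm:main} gives the claim on $\Omega$. Countably many intervals
$[\gamma_0,\gamma_1]$ cover $(0,1)$, and integer translates of $\theta$ can be
absorbed into the functions $g_m$.
\end{proof}

\section{Conclusion}
For almost every MDP with finitely many parameter values, the fixed point set
of the set-based Bellman or policy evaluation operator has finite frontiers.
Its exact bounds are attained by eventually periodic environments and can be
computed in finitely many steps, without rectangularity or containment.

Three questions remain open here. First, Corollary~\ref{cor:generic} covers
almost every discount factor. We do not know whether it holds for each
prescribed discount factor when all costs and transitions vary. Second,
Lemma~\ref{lem:volume} degenerates as $\gamma_1\to1$, so the proof says nothing
about average cost. Third, we have evaluated fixed policies and the Bellman
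operator, but have not optimized over policies that cannot see future
parameters.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
Applying $T_m$ to $W-\norm{V-W}\ones\le V\le W+\norm{V-W}\ones$ shows that
$T_m$ is nonexpansive. Thus $h(\cdot,m)$ is a $\gamma$-contraction. If
$\norm V\le R$, then $\norm{h(V,m)}\le1+B+\gamma_1R=R$. This proves 1) for
finite words, since $V^{uw}-V^u=h_u(V^w)-h_u(0)$.

It follows that the values of the prefixes of an infinite word converge,
uniformly in the word, and that 1) passes to the limit. The map $w\mapsto V^w$
is then continuous on the compact space of infinite words, and it satisfies
$V^{mw}=h(V^w,m)$. Its image is a nonempty compact fixed point of $H$, so it
equals $\mc V^\star$.

Statement 2) follows by induction from
$h(V+t\ones,m)=h(V,m)+\gamma t\ones$. For 3), let
$e(u)=\norm{V^u(\omega)-V^u(\omega')}$. Nonexpansiveness gives
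\[
  e(mu)\le|\theta_m-\theta'_m|+R|\gamma-\gamma'|+\gamma_1e(u)
  \le(R+1)\norm{\omega-\omega'}+\gamma_1e(u),
\]
and the claim follows by induction on the length.
\end{proof}

\section{Proof of Proposition~\ref{prop:ergodic}}\label{app:ergodic}
\begin{proof}
We first show that $T_m(V)-T_m(W)=P(V-W)$ for some $P$ in the convex hull of
$\mc P$. This is immediate for policy evaluation. For the Bellman operator,
let $a$ and $a'$ attain the minimum at state $s$ for $V$ and $W$,
respectively. Then
\[
  (p^m_{sa})^\top(V-W)\le T_m(V)_s-T_m(W)_s\le(p^m_{sa'})^\top(V-W).
\]
So row $s$ of $P$ can be chosen as a convex combination of $p^m_{sa}$ and
$p^m_{sa'}$. The resulting matrix belongs to a randomized policy, and is thus
a convex combination of matrices of deterministic policies.

By induction, $V^{uv}-V^{uv'}=\gamma^nP_0\cdots P_{n-1}(V^v-V^{v'})$, where
$n=|u|$ and each $P_t$ lies in the convex hull of $\mc P$. The coefficient
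$\tau$ is convex and satisfies $\spn(PV)\le\tau(P)\spn(V)$ and $\tau(P)\le1$.
A product of $k$ matrices $P_t$ is a convex combination of products of $k$
matrices from $\mc P$, so its coefficient is at most $\tau_0$. Therefore
\[
  \spn(V^{uv}-V^{uv'})\le4R\gamma^n\tau_0^{\lfloor n/k\rfloor}
  \le(4R/\tau_0)(\lambda\gamma)^n,
\]
which proves 1).

For 2), every power of a product is again a product, so it has a single
recurrent class. Hence the recurrent class of every product is aperiodic.
Wolfowitz's theorem~\cite{wolfowitz} states that if all products from a finite
set of stochastic matrices have a single recurrent class, which is aperiodic,
then the largest difference between two rows of a product tends to zero
uniformly with its length. Thus $\tau_0=1/2$ works for large $k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:series}}\label{app:series}
\begin{proof}
Fix $\gamma_1<r<r'<1$. For complex $z$ with $|z|\le r'$ we have
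$|q(z)|\le G_0:=1/(1-r')$. Let $z_1,\dots,z_k$ be the zeros of $q$ in
$|z|\le r$, with multiplicity. Since $q(0)=1$, Jensen's formula on the circle
of radius $r'$ gives $k\log(r'/r)\le\log G_0$. Thus
$k\le\nu:=\lceil\log G_0/\log(r'/r)\rceil$.

Write $q(z)=g(z)\prod_{i\le k}(z-z_i)$. Then $|g(0)|\ge1$, and the maximum
principle gives $|g|\le G_1:=G_0(r'-r)^{-\nu}$ on $|z|\le r'$. The function
$\log(G_1/|g|)$ is nonnegative and harmonic on $|z|<r$. By Harnack's
inequality,
\[
  \log\frac{G_1}{|g(z)|}\le\frac{r+\gamma_1}{r-\gamma_1}\log G_1,
  \qquad|z|\le\gamma_1.
\]
Hence $|g|\ge g_0$ on $[0,\gamma_1]$, for some $g_0>0$ that depends only on
$\gamma_1$.

If $\gamma\in[0,\gamma_1]$ and $|q(\gamma)|\le t<g_0$, then
$\prod_i|\gamma-z_i|\le t/g_0<1$. So $\gamma$ lies within $(t/g_0)^{1/\nu}$ of
some $z_i$, and the set of such $\gamma$ has measure at most
$2\nu(t/g_0)^{1/\nu}$. For $t\ge g_0$ this bound exceeds $1$ and holds
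trivially. The lemma follows with $K_0=2\nu g_0^{-1/\nu}$.
\end{proof}

\end{document}
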